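\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=3cm]{geometry}
\newcommand{\E}{\mathbb E}
\def\P{{\mathbb P}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\title[How many colours?]{How many colours?\\ Sharp bounds on the cost of sampling uncertainty in Shepp's urn scheme}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Glover studied Shepp's urn problem for a stopper who does not know whether the balls are replaced. He bounded its continuous-time value by the value under full information, with equality for a balanced urn. We determine how closely an unbalanced urn can approach this bound when its $n$ balls come in $K$ colours. Colours leave the diffusion limit unchanged, but they can change the limiting value. Let $q\in(0,1)$ be the prior probability of no replacement, and let the balls sum to $(a+o(1))\sqrt n$, where $a\neq0$, $a>-\alpha$, and $\alpha\approx0.84$ is Shepp's constant. The bound is attained in the limit if and only if $K\to\infty$. The least possible cost of uncertainty is then asymptotic to $(1-q)|a|\sqrt{\pi n/(2K)}$ for $a<0$, and is $\sqrt n\exp\{-(\gamma+o(1))K^{1/3}\}$ for $a>0$, with an explicit $\gamma=\gamma(a)$. For $a>0$, marking a single ball already raises the value by an amount of order $\sqrt n$.
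\end{abstract}

\maketitle

\section{Introduction}

An urn holds $p$ balls of value $+1$ and $m$ balls of value $-1$. A player draws from it at random, may quit whenever she likes, and is paid the sum of the values drawn. Write $n=m+p$ and suppose that $(p-m)/\sqrt n\to a$. When the balls are not replaced, Shepp \cite{S} showed that the problem is governed by a Brownian bridge. A large urn is worth playing if $a>-\alpha$ and is not if $a<-\alpha$, where $\alpha\approx0.83992$.

Later work has treated exact computation \cite{Bo}, an unknown composition of the urn \cite{CZLW,Hu}, and an unknown pinning point of the bridge \cite{EV}. The closest work to this note is that of Glover \cite{G}, whose stopper assigns probability $q$ to sampling without replacement and $1-q$ to sampling with replacement. Glover passes to the diffusion limit and bounds the resulting value $V(q)$ by the value $\overline V(q)$ of a stopper who is told the method. He proves equality when $a=0$ and explores $a\ne0$ numerically.

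We ask how far this equality extends to unbalanced urns. The answer depends on something that the diffusion limit does not record, namely the number $K$ of kinds of ball, or \emph{colours}, that the stopper can tell apart. Fix $q\in(0,1)$, and let $a>-\alpha$ and $a\neq0$. The value divided by $\sqrt n$ converges to $V(q)$ when $K=2$, and it converges to $\overline V(q)$ if and only if $K\to\infty$. The latter statement also holds for urns with arbitrary bounded values of mean square tending to one. Glover's upper bound therefore cannot be lowered for the class of urns that share his diffusion limit. Moreover, when $a>0$, or when $a<0$ and $V(q)>0$, one marked ball is enough to make $V(q)$ the wrong limit.

Our main result is a sharp lower bound on what remains of the \emph{cost of uncertainty}, the difference between the informed and uninformed values of the finite urn. If $K\to\infty$ at any rate with $K\le n$, the least cost over all colourings of Shepp's urn is
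\[
(1+o(1))(1-q)|a|\sqrt{\frac{\pi n}{2K}}\qquad\text{for }-\alpha<a<0,
\]
and
\[
\sqrt n\,\exp\Bigl\{-\Bigl(\frac32+o(1)\Bigr)\Bigl(\frac{(a+\alpha)^4K}{4}\Bigr)^{1/3}\Bigr\}\qquad\text{for }a>0.
\]
Both are achieved by marking $K-2$ balls individually and following Shepp's rule until a marked ball is seen twice. We also find the worst composition. In particular, if all the balls are numbered, the largest cost over all $(m,p)$ with $m+p=n$ stays bounded and tends to $(1-q)\alpha\sqrt{\pi/2}\approx1.05(1-q)$.

It is well known that convergence of stopping values requires control of the filtrations as well as of the processes (see \cite{CT}), and our examples are instances of this principle. The use of repeated balls to separate the two sampling methods goes back at least to Freedman \cite{F}. The sample size $n/\sqrt K$ appears in the relative entropy bounds of Stam \cite{St}, which were refined in \cite{HM,JGK}. Stam's inequality is the main tool that we borrow for our lower bounds. To our knowledge, the effect of colours on the stopping problem has not been studied before.

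Section \ref{sec:model} introduces coloured urns and relates them to the problem in \cite{G}. Section \ref{sec:learn} decomposes the cost and bounds the speed of learning. The matching upper and lower bounds are proved in Section \ref{sec:main}. Section \ref{sec:few} deals with few colours and with general values.

\section{Coloured urns and the continuous-time problem}\label{sec:model}

1. Let $m,p\ge1$, $n=m+p$ and $\Delta=p-m$. A \emph{colouring} is a partition of the balls into $K$ nonempty classes such that balls of the same class have the same value. Thus $2\le K\le n$, and $K=2$ gives the \emph{plain} urn of \cite{G}. The stopper knows the partition and sees the colour of each ball drawn. Let $\P_0$ and $\P_1$ describe $n$ draws with and without replacement, respectively, and let $S_j$ be the sum of the first $j$ values. The value of the coloured urn is
\[
U=\max_{0\le\tau\le n}\bigl\{(1-q)\E_0S_\tau+q\,\E_1S_\tau\bigr\},
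\]
where $\tau$ is a stopping time of the filtration $(\mathcal F_j)$ generated by the colours.

Unless stated otherwise, $q\in(0,1)$ is fixed and we consider a sequence of coloured urns with
\begin{equation}\label{eq:scale}
n\to\infty,\qquad \Delta/\sqrt n\to a\in\mathbb R.
\end{equation}
Estimates are understood to hold for large $n$. The positive constants $c$ and $C$ may change from line to line and do not depend on $n$ or on the colouring.

\begin{remark}
Colours need not be regarded as side information. Add to the value of each ball a number in $[0,\varepsilon/n]$ that identifies its colour, where $\varepsilon<1$ is as small as we please. The running total then reveals the colours, and no payoff changes by more than $\varepsilon$.
\end{remark}

2. Whatever the colouring, $S_{\lfloor nt\rfloor}/\sqrt n$ converges weakly to a process $X$ on $[0,1]$. This is a Brownian motion with drift $a$ under $\P_0$ and a Brownian bridge from $0$ to $a$ under $\P_1$. The problem studied in \cite{G} is
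\[
V(q)=\sup_{0\le\tau\le1}\bigl\{(1-q)\E_0X_\tau+q\,\E_1X_\tau\bigr\},
\]
over stopping times of $X$. Write $w(a)=V(1)$. By \cite{S} (see also \cite{EW}), $w(a)=0$ for $a\le-\alpha$, and
\[
w(a)=a+\sqrt{2\pi}(1-\alpha^2)e^{a^2/2}\Phi(-a)>a^+\qquad\text{for }a>-\alpha,
\]
where $\Phi$ is the standard normal distribution function. At the origin, the upper bound of \cite[Proposition 4.1]{G} reads
\[
V(q)\le\overline V(q):=(1-q)a^++q\,w(a).
\]

\medskip
3. We record two estimates. First, for $i=0,1$ and $j\le n$,
\begin{equation}\label{eq:doob}
\E_i\max_{l\le j}(S_l-l\Delta/n)^2\le Cj .
\end{equation}
Under $\P_0$ this is Doob's inequality. Under $\P_1$, apply Doob's inequality to the martingale $(S_l-l\Delta/n)/(n-l)$ for $l\le n/2$, and reverse the order of the draws for $l\ge n/2$. The constant depends only on a bound for the values of the balls. Under \eqref{eq:scale}, the same estimate holds for $S_l$ and, by exchangeability, for $S_n-S_{n-l}$.

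Second, the signs under $\P_1$ have the law of the signs under $\P_0$ conditioned on $S_n=\Delta$. The likelihood ratio of the first $j$ signs is therefore $L_j=\P_0(S_n=\Delta\mid S_j)/\P_0(S_n=\Delta)$. For fixed $\delta>0$, the local limit theorem gives, uniformly in $j\le(1-\delta)n$ and in the path,
\begin{equation}\label{eq:L}
L_j=\Lambda\Bigl(\frac jn,\frac{S_j}{\sqrt n}\Bigr)+o(1),\qquad
\Lambda(t,x)=\frac1{\sqrt{1-t}}\exp\Bigl(-\frac{(x-at)^2}{2(1-t)}\Bigr).
\end{equation}
Likewise, $\Lambda(t,X_t)$ is the likelihood ratio for $X$ on $[0,t]$.\footnote{Proposition 3.1 in the arXiv version of \cite{G} has an additional factor $e^{-a^2/2}$. It must be omitted for the likelihood ratio to equal one at the origin.} These estimates justify the continuous-time model when $K=2$.

\begin{proposition}\label{prop:plain}
For the plain urn and every $q\in[0,1]$, we have $U/\sqrt n\to V(q)$.
\end{proposition}

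\begin{proof}
Fix $r\ge2$ and allow stopping only at the times $\lfloor in/r\rfloor$, $1\le i<r$. Any stopping time can be moved to the next such time, or to the last one if there is no next. By weak convergence and \eqref{eq:doob}, the resulting change in $U/\sqrt n$ vanishes as $n\to\infty$ and then $r\to\infty$. The same is true for $V(q)$ and the times $i/r$. It thus suffices to compare the restricted problems.

By \eqref{eq:L} and \eqref{eq:doob}, up to an error $o(1)$, both are problems under $\P_0$ with the Lipschitz rewards $g_i(x)=x(1-q+q\Lambda(i/r,x))$. If $\xi_1,\xi_2,\dots$ are the independent scaled increments, the value is $\E v_1(\xi_1)$, where
\[
v_{r-1}=g_{r-1},\qquad v_i(x)=\max\{g_i(x),\E v_{i+1}(x+\xi_{i+1})\}.
\]
The functions $v_i$ of the Gaussian problem are Lipschitz, and the discrete increments converge to the Gaussian ones in Wasserstein-$1$ distance. Backward induction gives uniform convergence of each $v_i$, and hence convergence of the values.
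\end{proof}

4. We finish with the facts that we need about the classical urn. Let $W(m,p)$ be its value when it is known that the balls are not replaced. Taking $q=1$ above gives
\begin{equation}\label{eq:W}
W(m,p)/\sqrt n\to w(a)\quad\text{along every sequence satisfying \eqref{eq:scale}.}
\end{equation}
Shepp \cite{S} proved that $W(m,p)>0$ exactly when $m\le\beta(p)$, where $\beta(p)=p+(\alpha+o(1))\sqrt{2p}$. Consequently, for each $\eta>0$ and all large $m+p$,
\begin{equation}\label{eq:bdry}
W(m,p)>0\ \text{ if }\ \frac{m-p}{\sqrt{m+p}}\le\alpha-\eta,\qquad
W(m,p)=0\ \text{ if }\ \frac{m-p}{\sqrt{m+p}}\ge\alpha+\eta .
\end{equation}

Define $m_j$ and $p_j$ by $m_j+p_j=n-j$ and $m_j-p_j=S_j-\Delta$. Under $\P_1$ they count the remaining balls and determine the law of the next sign given $\mathcal F_j$. Hence, for every colouring, $Y_j=S_j+W(m_j,p_j)$ is the Snell envelope of $S$ under $\P_1$, and \emph{Shepp's rule}
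\[
\sigma=\min\{j: m_j,p_j\ge0,\ W(m_j,p_j)=0\}\wedge n
\]
is optimal under $\P_1$. Note that $\sigma$ depends only on the signs and is also defined under $\P_0$.

\section{The cost of uncertainty and the speed of learning}\label{sec:learn}

1. The cost of uncertainty is
\[
R:=(1-q)\Delta^++qW(m,p)-U=\min_\tau\{(1-q)R_0(\tau)+qR_1(\tau)\},
\]
where $R_0(\tau)=\Delta^+-\E_0S_\tau$ and $R_1(\tau)=W(m,p)-\E_1S_\tau$. By Wald's identity,
\begin{equation}\label{eq:R0}
R_0(\tau)=\frac{|\Delta|}{n}\,\E_0\tau\quad(\Delta\le0),\qquad
R_0(\tau)=\frac\Delta n\sum_{j=0}^{n-1}\P_0(\tau\le j)\quad(\Delta>0).
\end{equation}
With $d_j=Y_j-\E_1[Y_{j+1}\mid\mathcal F_j]\ge0$, the Doob decomposition of $Y$ gives
\begin{equation}\label{eq:R1}
R_1(\tau)=\E_1W(m_\tau,p_\tau)+\sum_{j=0}^{n-1}\E_1[d_j;\,\tau>j].
\end{equation}
If $W$ vanishes at $(m_j,p_j)$ and at both its successors, then $d_j=(S_j-\Delta)/(n-j)$.

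When $\Delta=0$, the rule $\sigma$ gives $R=0$, which is Glover's observation. When $a<-\alpha$, stopping at once gives $R=0$ by \eqref{eq:bdry}.

\medskip
2. Consider any urn with $N\ge2$ balls of $k$ colours, all of which are present. Let $\mu_0$ and $\mu_1$ be the laws of the sequence of colours in $j\le N$ draws with and without replacement. Stam's inequality (\cite{St}; see also \cite[equation (6)]{JGK}) states that
\begin{equation}\label{eq:stam}
D:=\sum\mu_1\log\frac{\mu_1}{\mu_0}\le\frac{(k-1)j(j-1)}{2(N-1)(N-j+1)}.
\end{equation}
It is usually stated for the colour counts. Given the counts, the order is uniform under both laws, so $D$ is the same for sequences.

Let $H\le\log2$ denote the binary entropy. If $x=\mu_1(A)>0$, the data processing inequality gives $D\ge-H(x)-x\log\mu_0(A)$. That is,
\begin{equation}\label{eq:dp}
\mu_0(A)\ge\exp\{-(D+H(x))/x\}.
\end{equation}
This holds for any two laws with relative entropy $D$.

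\medskip
3. In the other direction, we need a test that works for every colouring. We use negative association \cite{JP}: if $(J_i)$ is multinomial or multivariate hypergeometric and the $f_i$ are nonnegative and nonincreasing, then
\begin{equation}\label{eq:NA}
\E\prod_if_i(J_i)\le\prod_i\E f_i(J_i).
\end{equation}
Write $(x)_r=x(x-1)\cdots(x-r+1)$.

\begin{proposition}\label{prop:test}
The event $A=\{\mu_0>\mu_1\}$ satisfies
\[
\mu_1(A)+\mu_0(A^c)\le\rho:=\sum\sqrt{\mu_0\mu_1}\le\exp\Bigl(-\frac{\lfloor k/2\rfloor\,(j)_2}{144\,(N)_2}\Bigr).
\]
\end{proposition}

\begin{proof}
The left side is $\sum\min(\mu_0,\mu_1)$, which gives the first inequality. For the second we may assume $j,k\ge2$.

First let $k=2$. Give each colour a score so that the scores of the $N$ balls sum to $0$ and their squares sum to $N$. The sum $s_4$ of their fourth powers lies in $[N,N^2]$. Let $\xi_i$ be the score of the $i$th draw, and put $Q=\sum_{i<l\le j}\xi_i\xi_l$ and $B=\binom j2$. Then $\E_0Q=0$, $\E_0Q^2=B$ and $\E_1Q=-B/(N-1)$. Grouping the terms of $Q^2$ by the number of distinct indices gives
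\[
\E_1Q^2=\frac{(j)_2}{2(N)_2}(N^2-s_4)+\frac{(j)_3}{(N)_3}(2s_4-N^2)+\frac{(j)_4}{4(N)_4}(3N^2-6s_4)\le B+4B+3B,
\]
where a term with $(j)_r=0$ is absent. By the Cauchy--Schwarz inequality,
\[
\frac{B^2}{(N-1)^2}\le\sum(\sqrt{\mu_1}-\sqrt{\mu_0})^2\cdot\sum Q^2(\sqrt{\mu_1}+\sqrt{\mu_0})^2\le2(1-\rho)\cdot18B .
\]
Hence $\rho\le1-(j)_2/(72(N)_2)$.

For general $k$, form $\lfloor k/2\rfloor$ groups of two colours, leaving at most one colour by itself. Suppose that group $i$ has $N_i$ balls and is drawn $J_i$ times, and put $f_i(x)=1-(x)_2/(72(N_i)_2)$. Given the sequence of groups, the colours within different groups are independent samples of the kind just treated. The conditional value of $\rho$ is thus at most $\prod_if_i(J_i)\le1$. Applying the Cauchy--Schwarz inequality to the sum over sequences of groups, and then \eqref{eq:NA}, we obtain
\[
\rho^2\le\E_1\prod_if_i(J_i)\le\prod_i\E_1f_i(J_i)=\Bigl(1-\frac{(j)_2}{72(N)_2}\Bigr)^{\lfloor k/2\rfloor},
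\]
because $\E_1(J_i)_2=(j)_2(N_i)_2/(N)_2$.
\end{proof}

\section{Bounds on the cost and its asymptotics when $K\to\infty$}\label{sec:main}

1. Throughout this section $K\to\infty$. Put $h=nK^{-1/3}$, so that $n^{2/3}\le h=o(n)$. For $a>0$, let $b=a+\alpha$ and
\begin{equation}\label{eq:gamma}
\gamma=\min_{s>0}\Bigl(\frac{b^2}{2s}+\frac{s^2}2\Bigr)=\frac32\Bigl(\frac{b^4}4\Bigr)^{1/3}.
\end{equation}
The two terms will be the exponents for reaching Shepp's boundary by draw $sh$ and for failing to detect replacement by then.

A \emph{birthday colouring} gives each of $K-2$ marked balls a colour of its own. The other balls, which include at least one of each sign, are coloured by sign.

\begin{proposition}[Upper bound]\label{prop:upper}
For birthday colourings with $K\to\infty$,
\begin{align*}
R&\le(1+o(1))(1-q)|\Delta|\sqrt{\pi/(2K)}&&\text{if }a<0,\\
R&\le\sqrt n\exp\{-(\gamma-o(1))K^{1/3}\}&&\text{if }a>0.
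\end{align*}
\end{proposition}

\begin{proof}
Let $T$ be the first draw at which a marked ball appears for the second time, with $T=\infty$ if there is none. Under $\P_1$ we have $T=\infty$. Put $\psi(u)=(1+u)e^{-u}$, which decreases on $[0,\infty)$ and satisfies $\log\psi(u)\sim-u^2/2$ at $0$. In $j\ge1$ draws with replacement from $N$ balls, a given ball appears at most once with probability $(1-1/N)^{j-1}(1+(j-1)/N)$. By \eqref{eq:NA}, each of $k$ given balls appears at most once with probability at most
\begin{equation}\label{eq:psi}
\psi\bigl((j-1)/N\bigr)^k .
\end{equation}

For $\Delta\le0$, use $\tau=\sigma\wedge T$. Then $R_1(\tau)=0$, and Laplace's method gives
\[
\E_0\tau\le2+n\int_0^\infty\psi(u)^{K-2}\,du=(1+o(1))\,n\sqrt{\pi/(2K)}.
\]
By \eqref{eq:R0}, the first bound follows, and it is uniform over all $\Delta\le0$.

For $\Delta>0$, use $\tau=\sigma$ if $\sigma<T$, and $\tau=n$ otherwise. Again $R_1(\tau)=0$, so
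\begin{equation}\label{eq:race}
R\le\Delta\,\P_0(\sigma<T\wedge n).
\end{equation}
Fix $s'>0$. On $\{\sigma\le s'h\}$, \eqref{eq:bdry} gives $S_\sigma-\Delta\ge(\alpha-o(1))\sqrt n$, and so $S_\sigma-\sigma\Delta/n\ge(1-o(1))(\Delta+\alpha\sqrt n)$. Hoeffding's maximal inequality \cite{Ho} states that $\P_0(\max_{l\le j}\pm(S_l-l\Delta/n)\ge x)\le e^{-x^2/(2j)}$ for $x>0$. Therefore, uniformly over all $\Delta>0$,
\begin{equation}\label{eq:hit}
\P_0(\sigma\le s'h)\le\exp\Bigl\{-(1-o(1))\frac{(\Delta/\sqrt n+\alpha)^2}{2s'}K^{1/3}\Bigr\}.
\end{equation}

Now fix $0<s<s'$, let $j=\lfloor sh\rfloor$, and condition on all the signs. These determine $\sigma$. The plus draws and the minus draws are then independent samples from $p\sim n/2$ and $m\sim n/2$ balls. If $|S_j|\le jK^{-1/12}$, each sample has size $(1+o(1))j/2$ at time $j$. Applying \eqref{eq:psi} to both bounds the conditional probability of $\{T>j\}$ by $\exp\{-(s^2/2-o(1))K^{1/3}\}$. By Hoeffding's inequality, the event $|S_j|>jK^{-1/12}$ has probability at most $2\exp(-cjK^{-1/6})\le2\exp(-cK^{1/2})$. Consequently,
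\begin{equation}\label{eq:joint}
\P_0(\sigma\le s'h,\ T>sh)\le\exp\Bigl\{-\Bigl(\frac{b^2}{2s'}+\frac{s^2}2-o(1)\Bigr)K^{1/3}\Bigr\}.
\end{equation}
By \eqref{eq:hit}, this also holds for $s=0$.

Let $s_0=\sqrt{2\gamma}$, and divide $[0,s_0]$ into finitely many intervals $[s,s']$ of length at most $\eta$. The corresponding events in \eqref{eq:joint}, together with $\{T>s_0h\}$, cover $\{\sigma<T\wedge n\}$. For each interval, $b^2/(2s')+s^2/2\ge\gamma-s_0\eta$. By \eqref{eq:psi}, the last event has probability at most $\exp\{-(\gamma-o(1))K^{1/3}\}$. Insert these bounds in \eqref{eq:race} and let $\eta\downarrow0$.
\end{proof}

\begin{proposition}[Lower bound]\label{prop:lower}
For arbitrary colourings with $K\to\infty$,
\begin{align}
R&\ge(1-o(1))(1-q)|\Delta|\sqrt{\pi/(2K)}&&\text{if }-\alpha<a<0,\label{eq:low}\\
R&\ge\sqrt n\exp\{-(\gamma+o(1))K^{1/3}\}&&\text{if }a>0.\notag
\end{align}
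\end{proposition}

\begin{proof}
Let $\tau$ be optimal.

\emph{The case $-\alpha<a<0$.} For $1\le j=o(n)$, put $G=\{\max_{l\le j}|S_l|\le(nj)^{1/4}\}$. By \eqref{eq:doob}, $G$ has probability tending to one under both measures. Since \eqref{eq:W} holds along every sequence, we have $W(m_l,p_l)\ge(w(a)-o(1))\sqrt n$ on $G$, uniformly in $l\le j$. As $w(a)>0$, \eqref{eq:R1} gives
\begin{equation}\label{eq:early}
R_1(\tau)\ge c\sqrt n\,\P_1(G,\ \tau\le j).
\end{equation}

Along a subsequence on which \eqref{eq:low} fails we would have $R=o(\sqrt n)$, so we may assume this. Fix $s>0$ and take $j=\lfloor sn/\sqrt K\rfloor$. Then \eqref{eq:early} shows that $\P_1(\tau>j)\to1$. By \eqref{eq:stam}, the first $j$ draws have $D\le s^2/2+o(1)$. Thus \eqref{eq:dp} yields $\P_0(\tau>j)\ge e^{-s^2/2}-o(1)$. By Fatou's lemma,
\[
\liminf\frac{\sqrt K}n\,\E_0\tau=\liminf\int_0^\infty\P_0\bigl(\tau>sn/\sqrt K\bigr)\,ds\ge\int_0^\infty e^{-s^2/2}ds=\sqrt{\pi/2}.
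\]
Now \eqref{eq:R0} proves \eqref{eq:low}.

\emph{The case $a>0$.} Let $s$ be the minimiser in \eqref{eq:gamma}, and fix $\eta\in(0,1)$. All the following estimates are uniform over integers $j\in[sh,(s+\eta)h]$. Put
\[
G_j=\{b+\eta\le S_j/\sqrt n\le b+2\eta\}.
\]
On $G_j$, \eqref{eq:bdry} shows that $W$ vanishes at $(m_j,p_j)$ and at its successors, so $d_j\ge c/\sqrt n$. Hence \eqref{eq:R0} and \eqref{eq:R1} give
\begin{equation}\label{eq:sum}
R\ge\frac c{\sqrt n}\sum_{sh\le j\le(s+\eta)h}\bigl[\P_0(G_j,\ \tau\le j)+\P_1(G_j,\ \tau>j)\bigr].
\end{equation}

Condition on a sequence $e$ of $j$ signs belonging to $G_j$. Under either measure, the colours of the plus draws and of the minus draws are independent samples from the two parts of the urn. Each has size $j/2+O(\sqrt n)\sim j/2$. Adding the two bounds \eqref{eq:stam}, we see that the conditional relative entropy is at most
\[
D^*=\bigl((s+\eta)^2/2+o(1)\bigr)K^{1/3}.
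\]
Either $\P_1(\tau>j\mid e)\ge\eta$, or \eqref{eq:dp} applies to $\{\tau\le j\}$ with $x\ge1-\eta$. Since $D^*\to\infty$, in both cases
\[
\P_0(\tau\le j\mid e)+\P_1(\tau>j\mid e)\ge\kappa:=\exp\Bigl(-\frac{D^*+\log2}{1-\eta}\Bigr).
\]
By \eqref{eq:L}, $\P_1(e)\ge c\,\P_0(e)$. Each bracket in \eqref{eq:sum} is therefore at least $c\kappa\,\P_0(G_j)$.

The event $G_j$ allows at least $c\sqrt n$ values $x$ of $S_j$ of the correct parity. They satisfy $x=o(j)$ and $j\Delta/n=o(x)$. Stirling's formula thus gives $\P_0(S_j=x)\ge cj^{-1/2}\exp\{-(1+o(1))x^2/(2j)\}$, and so
\[
\P_0(G_j)\ge\exp\Bigl\{-\Bigl(\frac{(b+2\eta)^2}{2s}+o(1)\Bigr)K^{1/3}\Bigr\}.
\]
The sum in \eqref{eq:sum} has $(\eta+o(1))nK^{-1/3}$ terms. We conclude that
\[
R\ge\sqrt n\exp\Bigl\{-\Bigl(\frac{(b+2\eta)^2}{2s}+\frac{(s+\eta)^2}{2(1-\eta)}+o(1)\Bigr)K^{1/3}\Bigr\},
\]
and it remains to let $\eta\downarrow0$.
\end{proof}

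2. Let $R^*(m,p,K)$ be the least cost over all colourings of the $(m,p)$-urn with $K$ colours. The two propositions lead to our main result.

\begin{theorem}\label{thm:main}
Fix $q\in(0,1)$, and let $n,K\to\infty$ with $K\le n$.
\begin{enumerate}
\item[(i)] If $(p-m)/\sqrt n\to a\in(-\alpha,0)$, then $R^*(m,p,K)\sim(1-q)|a|\sqrt{\pi n/(2K)}$.
\item[(ii)] If $(p-m)/\sqrt n\to a\in(0,\infty)$, then
\[
\log\frac{R^*(m,p,K)}{\sqrt n}\sim-\frac32\Bigl(\frac{(a+\alpha)^4K}4\Bigr)^{1/3}.
\]
\item[(iii)] Over all compositions with $m,p\ge1$,
\[
\max_{m+p=n}R^*(m,p,K)\sim(1-q)\,\alpha\sqrt{\pi n/(2K)}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Parts (i) and (ii) follow from Propositions \ref{prop:upper} and \ref{prop:lower}. Letting $a\downarrow-\alpha$ in (i) gives the lower bound in (iii). For the upper bound, take a birthday colouring and distinguish three ranges.

Let $\Delta\le0$. If $W(m,p)=0$, stopping at once gives $R=0$. Otherwise $|\Delta|\le(\alpha+o(1))\sqrt n$ by \eqref{eq:bdry}, and we apply the first bound of Proposition \ref{prop:upper}, which is uniform in $\Delta$.

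If $0<\Delta\le K\sqrt n$, then \eqref{eq:psi}--\eqref{eq:hit} give
\[
R\le\Delta\bigl(\P_0(\sigma\le h)+\P_0(T>h)\bigr)\le2K\sqrt n\,e^{-cK^{1/3}}=o\bigl(\sqrt{n/K}\bigr).
\]

If $\Delta>K\sqrt n$, use $\tau=n$. For integers $x\ge1$, the reflection principle gives
\[
\P_1\bigl(\max_lS_l\ge\Delta+x\bigr)=\binom n{p+x}\Big/\binom np\le(m/p)^x.
\]
Summing over $x$, we obtain $R\le W(m,p)-\Delta\le m/\Delta\le\sqrt n/K=o(\sqrt{n/K})$.
\end{proof}

Taking $K=n$ in (iii) gives a cost that stays bounded, although the informed value of a balanced urn grows like $\sqrt n$.

\begin{corollary}
If all $n$ balls are distinguishable, the largest cost of uncertainty over all compositions converges to $(1-q)\alpha\sqrt{\pi/2}\approx1.0527(1-q)$.
\end{corollary}

3. Other colourings can do worse than birthday colourings, but only by a limited amount.

\begin{proposition}\label{prop:all}
For arbitrary colourings with $K\to\infty$, we have $R\le C\sqrt{n\log K/K}$ if $a<0$, and $R\le\sqrt n\exp(-cK^{1/3})$ if $a>0$. The logarithm cannot be removed: if $-\alpha<a<0$ and every colour has exactly two balls, then $R\ge c\sqrt{\log n}$.
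\end{proposition}

\begin{proof}
Let $A$ and $\rho$ be as in Proposition \ref{prop:test} for the first $j$ draws. Follow $\sigma$, except on $A\cap\{\sigma>j\}$, where we stop at $j$ if $a<0$ and at $n$ if $a>0$. For this rule, \eqref{eq:doob} gives
\[
R_1\le2\,\E_1\bigl[\max_l|S_l|;A\bigr]\le C\sqrt{n\rho}.
\]
If $a<0$, then $R_0\le|\Delta|(j/n+\rho)$, and $j=\lceil20n\sqrt{\log K/K}\rceil$ makes $\rho\le1/K$. If $a>0$, then $R_0\le\Delta(\P_0(\sigma\le j)+\rho)$. For $j=\lfloor h\rfloor$, both terms in the bracket are at most $\exp(-cK^{1/3})$, by \eqref{eq:hit} and Proposition \ref{prop:test}. This proves the upper bounds.

For the example, let $\tau$ be optimal, take $j=\lfloor\frac14\sqrt{n\log n}\rfloor$, and let $G$ be as in \eqref{eq:early}. Under $\P_0$, the expected number of equally coloured pairs among the first $j$ draws is at most $\frac1{16}\log n$, and that of equally coloured triples tends to zero. So with probability at least $\frac34-o(1)$, the event $G$ occurs, no colour appears three times, and the number $r$ of colours appearing twice is at most $\frac14\log n$. Each such sequence has $\mu_0=(2/n)^j$ and
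\[
\mu_1=2^{j-r}/(n)_j\ge n^{-1/4}\mu_0 .
\]
If $\P_0(\tau\le j)\ge\frac12$, then \eqref{eq:early} gives $R_1(\tau)\ge cn^{1/4}$. Otherwise $R_0(\tau)\ge|\Delta|j/(2n)\ge c\sqrt{\log n}$.
\end{proof}

\section{The case of few colours, and urns with general values}\label{sec:few}

1. We next show that a third colour already changes the limit, provided that
\begin{equation}\label{eq:nontriv}
a\neq0\quad\text{and}\quad V(q)>a^+ .
\end{equation}
This holds for all $a>0$. Indeed, stop at time $1-u$ if $X_{1-u}>a$, and at time $1$ otherwise. Relative to $a$, this rule loses at most $au$ under $\P_0$, and gains $\E_1(X_{1-u}-a)^+\sim\sqrt{u/(2\pi)}$ under $\P_1$ as $u\downarrow0$. For $-\alpha<a<0$, the condition holds for $q$ near $1$, because $V(q)\ge qw(a)+(1-q)a$.

\begin{proposition}\label{prop:third}
Assume \eqref{eq:nontriv}. For any colourings with $K\ge3$, we have $\liminf U/\sqrt n>V(q)$. In particular, this holds if just one ball is marked.
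\end{proposition}

\begin{proof}
Let $\tau$ be optimal for the plain urn. Since $\E_0S_\tau\le\Delta^+$, Proposition \ref{prop:plain} gives $\E_1S_\tau-\Delta^+\ge c\sqrt n$. Put $M=\{2\delta n\le\tau\le(1-\delta)n\}$. Under $\P_1$ we have $S_\tau-\Delta^+\le\min(S_\tau,S_\tau-S_n)$, so \eqref{eq:doob} gives
\begin{equation}\label{eq:middle}
\E_1S_\tau-\Delta^+\le C\sqrt{\delta n}+C\sqrt{n\,\P_1(M)},
\end{equation}
with $C$ independent of $\delta$. Fix $\delta$ so small that $\P_1(M)\ge c$. By \eqref{eq:L}, also $\P_0(M)\ge c$.

Pass to a subsequence along which the lower limit is attained and the same sign always carries at least two colours. We take this sign to be plus, since the argument for minus is identical. Choose a plus colour with $r\le p/2$ balls. Let $j=\lfloor\delta n\rfloor$ and $\ell=\lfloor\delta n/4\rfloor$, so that $\ell/p\to\delta/2$. Let $F$ be the event that the first $j$ draws include at least $\ell$ plus balls. Then $\P_0(F)\to1$. On $F$, let $Z$ count the chosen colour among the first $\ell$ plus draws. Given all the signs, $Z$ has a binomial law $\nu_0$ under $\P_0$ and a hypergeometric law $\nu_1$ under $\P_1$. Neither law depends on the signs.

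For any $\varepsilon>0$, along a further subsequence there are sets $\Gamma$ with
\[
\lim\nu_0(\Gamma)>0\quad\text{and}\quad\nu_1(\Gamma)\le\varepsilon\nu_0(\Gamma).
\]
If $r$ is constant, take $\Gamma=(r,\infty)$. Then $\nu_1(\Gamma)=0$, while $\nu_0$ tends to a Poisson law of mean $r\delta/2$. If $r\to\infty$, both laws are asymptotically normal with the same mean, and the variance of $\nu_1$ divided by that of $\nu_0$ tends to $1-\delta/2$. We then let $\Gamma$ consist of the values exceeding the mean by a sufficiently large fixed number of standard deviations.

Let $\tau'$ equal $\tau$, except on $F\cap\{Z\in\Gamma\}\cap\{\tau>j\}\in\mathcal F_j$, where $\tau'=j$ if $a<0$ and $\tau'=n$ if $a>0$. By Wald's identity and \eqref{eq:doob},
\begin{align*}
\E_0(S_{\tau'}-S_\tau)&=\frac{|\Delta|}n\,\E_0|\tau'-\tau|\ge\delta|\Delta|\,\nu_0(\Gamma)\,\P_0(M\cap F)\ge c\sqrt n\,\nu_0(\Gamma),\\
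\E_1|S_{\tau'}-S_\tau|&\le2\nu_1(\Gamma)\,\E_1\max_l|S_l|\le C\varepsilon\sqrt n\,\nu_0(\Gamma).
\end{align*}
Here $c$ and $C$ do not depend on $\varepsilon$. For small $\varepsilon$, the rule $\tau'$ therefore beats $\tau$ by a positive multiple of $\sqrt n$.
\end{proof}

2. The condition for attaining $\overline V(q)$ does not depend on the values being $\pm1$. Call a sequence of urns \emph{regular} if the values $v_1,\dots,v_n$ of the balls are uniformly bounded real numbers, $n^{-1}\sum v_i^2\to1$, and $\Delta=\sum v_i$ satisfies \eqref{eq:scale}. Define colourings, $U$, $R$, $R_0$ and $R_1$ as before. Now $W$ and $\sigma$ denote the value and an optimal rule when it is known that the balls are not replaced. If the balls carry no marks, then $K$ is the number of distinct values.

The running total has the same limit $X$ as before, by Donsker's theorem and its analogue for finite populations \cite[Theorem 24.1]{Bi}. The proofs of \eqref{eq:doob}, \eqref{eq:R0} and \eqref{eq:middle} apply unchanged.

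\begin{theorem}\label{thm:general}
Fix $q\in(0,1)$, and consider a regular sequence of coloured urns with $a>-\alpha$ and $a\ne0$. Then $U/\sqrt n\to\overline V(q)$ if and only if $K\to\infty$. If $K\to\infty$ and $a<0$, the lower bound \eqref{eq:low} holds.
\end{theorem}

\begin{proof}
We first check that $W/\sqrt n\to w(a)$ for every regular sequence and every real $a$. Let $W_r$ be the informed value with stopping restricted to times $0=j_0<\dots<j_r=n$, where $j_i/n\to i/r$. Let $w_r(a)$ be the value for the bridge with stopping restricted to the times $i/r$. By the rounding argument of Proposition \ref{prop:plain}, it suffices to show that $W_r/\sqrt n\to w_r(a)$ for all such sequences and times.

We use induction on $r$, starting from $W_1=\Delta^+$ and $w_1(a)=a^+$. For $r\ge2$,
\[
W_r=\bigl(\E_1[S_{j_1}+W'_{r-1}]\bigr)^+,\qquad
w_r(a)=\bigl(\E_1[X_{1/r}+\sqrt{1-1/r}\,w_{r-1}(a')]\bigr)^+,
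\]
where $W'_{r-1}$ refers to the urn left after $j_1$ draws and $a'=(a-X_{1/r})/\sqrt{1-1/r}$. The mean square of that urn tends to $1$ in probability, and its scaled total converges in law to $a'$. By Skorokhod's representation, we may take these remaining urns to form a regular sequence almost surely. The induction hypothesis then gives $W'_{r-1}/\sqrt{n-j_1}\to w_{r-1}(a')$. Expectations converge as well, since \eqref{eq:doob} gives $0\le W'_{r-1}\le|\Delta-S_{j_1}|+C\sqrt n$ and hence uniform integrability. This completes the induction.

It follows that $U/\sqrt n\to\overline V(q)$ if and only if $R=o(\sqrt n)$. It also follows that \eqref{eq:early} remains valid, because on $G$ the urns left after at most $j=o(n)$ draws form regular sequences with the same $a$. The rest of the proof of \eqref{eq:low} does not use the values of the balls.

Suppose that $K\to\infty$. Take $j=\lfloor nK^{-1/3}\rfloor$ and the event $A$ of Proposition \ref{prop:test}, so that $\rho\to0$. On $A$, stop at $j$ if $a<0$ and at $n$ if $a>0$. On $A^c$, stop at $\sigma\vee j$. Then $R_0\le|\Delta|(j/n+\rho)$, and $R_1\le C\sqrt j+C\sqrt{n\rho}$ by \eqref{eq:doob}. Hence $R=o(\sqrt n)$.

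Conversely, suppose that $K$ is bounded and $R=o(\sqrt n)$ along a subsequence, and let $\tau$ be optimal. Then $\E_1S_\tau/\sqrt n\to w(a)>a^+$, so \eqref{eq:middle} gives $\P_1(M)\ge c$ for a small fixed $\delta$. By \eqref{eq:stam}, the first $\lfloor(1-\delta)n\rfloor$ draws have $D\le K/(2\delta)$. Thus $\P_0(M)\ge c$ by \eqref{eq:dp}. But then $R_0(\tau)\ge\delta|\Delta|\P_0(M)\ge c\sqrt n$, a contradiction.
\end{proof}

3. Condition \eqref{eq:nontriv} implies $a>-\alpha$. Applying Propositions \ref{prop:plain} and \ref{prop:third} and Theorem \ref{thm:general} to subsequences, we obtain the following classification.

\begin{corollary}
Consider coloured urns with values $\pm1$, and assume \eqref{eq:scale} and \eqref{eq:nontriv}. Then $U/\sqrt n\to V(q)$ if and only if $K=2$ eventually, and $U/\sqrt n\to\overline V(q)$ if and only if $K\to\infty$. If $K\ge3$ stays bounded, every limit point lies strictly between $V(q)$ and $\overline V(q)$.
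\end{corollary}

We have not computed these intermediate limits, nor the sharp constants for the least favourable colouring in Proposition \ref{prop:all}.

\end{document}
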